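# TILING NOISE AND CLOSED-LOOP EQUILIBRIA IN STOCHASTIC DYNAMIC POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic dynamic potential game comes with a single control problem that is meant to solve it. We ask for which densities of additive state noise the solution of this problem is always the outcome of a Nash equilibrium among players who observe only the state. For two players, this holds if and only if the noise is uniform on some set. For three or more players, the set must also weakly tile the space by translations, and this condition is sufficient when the set is centrally symmetric, convex, or bounded in dimension at most two. Thus noise uniform on a regular hexagon works for any number of players, noise uniform on a disc works for two but not three, and Gaussian noise already fails for two. The failures persist for approximate equilibria with unlimited memory. We also convert learned policies into approximate equilibria, and we apply the analysis to a network flow game with relay batteries.

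***Index Terms—*** Dithering, game theory, network flow, potential games, reinforcement learning, weak tiling

## 1. INTRODUCTION

In a potential game, each player's reward is a common term plus a term that only the other players control, so a maximizer of the common term is an equilibrium [1]. A *stochastic dynamic potential game* (SDPG) has this structure at every time step, and one would like to solve it by maximizing the discounted common term. Feedback creates a difficulty. The players must react to the state in order to compensate for the noise. But if the others react to the state, a player can move the state to steer their actions.

Dynamic potential games were analyzed in [2, 3]. Valcarcel Macua, Zazo and Zazo [4] treated constrained stochastic games whose actions cannot be recovered from the transitions, and asserted that the control solution is a Markov Nash equilibrium (MNE). They later observed that their condition is an open-loop one and that feedback requires more [5]. The known closed-loop conditions restrict the rewards or the coupling, for example through common rewards, action-independent transitions or decoupled dynamics [5, 6, 7, 8]. Such restrictions are severe even for linear-quadratic games [7, 9], and approximate potentials [10, 11] yield equilibria only up to a game-dependent error. Memory might help, but Başar [12] showed that additive noise can eliminate the equilibria that rely on it. To our knowledge, no earlier work asks which *noise laws* make the control solution an equilibrium outcome for all rewards and dynamics.

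Our first contribution answers this question. The answer is uniformity for two players. For more players it involves weak tiling, a notion that Lev and Matolcsi [13] introduced to prove Fuglede's conjecture for convex bodies. The sufficiency proofs adapt two known ideas. One is to react to observations outside the support of the noise, as in moral hazard in teams [15], where the problem of an unidentified deviator is also familiar [16]. The other is the invariance of a uniform dither modulo a lattice [17], which we extend to weak tiles. For necessity, we construct a tiling measure from equilibrium continuation payoffs.

Our second contribution concerns learning. When the noise is uniform on a lattice cell, we exhibit a class of closed-loop policies on which every SDPG is an exact potential game, however its dynamics are coupled. Equilibria within this class resist all deviations. We also bound the equilibrium error of a learned policy independently of the non-common rewards.

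Finally, we study the network flow game of [4]. With its multiplicative gains, the control solution can fail to be the outcome of any Nash equilibrium. With additive uniform noise, it always is one.

## 2. PROBLEM FORMULATION

There are $Q\ge2$ players. Player $i$ chooses $u^i_t$ in a compact subset $\mathcal U^i$ of a Euclidean space, and $u_t=(u_t^i,u_t^{-i})$. The state lies in $\mathbb R^S$, starts at a given $x_0$, and evolves as

$$x_{t+1}=f(x_t,u_t)+\theta_t, \tag{1}$$

where the $\theta_t$ are i.i.d. with Borel density $p$. We write $\Omega\triangleq\{p>0\}$, and $|A|$ for the Lebesgue measure of a set $A$. We call $p$ *uniform* if $p=1_\Omega/|\Omega|$ a.e. The mean rewards have the separable form of [4, Cor. 1], with every player influenced by the whole state:

$$r^i(x,u)=J(x,u)+\Psi^i(u^{-i}). \tag{2}$$

Players observe the states but not each other's actions. They may randomize with private seeds $\zeta^i$ and public signals $\omega_t$. These variables are uniform on $[0,1]$ and independent of each other and of the noise. A *policy* $\pi^i$ is a sequence of everywhere defined Borel maps

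$$u^i_t=\pi^i_t(x_0,\dots,x_t,\omega_0,\dots,\omega_t,\zeta^i).$$

Let $\mathcal F_t$ be generated by the seeds, $\omega_0,\dots,\omega_t$ and $\theta_0,\dots,\theta_{t-1}$. A profile $\pi$ is *feasible* if the shared constraints $g(x_t,u_t)\le0$ hold a.s. for all $t$. For a fixed $0<\beta<1$, define

$$v^i(\pi)\triangleq\mathbb E\sum_{t\ge0}\beta^tr^i(x_t,u_t),\qquad P(\pi)\triangleq\mathbb E\sum_{t\ge0}\beta^tJ(x_t,u_t).$$

The *control problem* is to maximize $P$ over feasible profiles. Its value is $P^\star$.

**Definition 1.** *A feasible profile $\pi$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if $v^i(\tilde\pi^i,\pi^{-i})\le v^i(\pi)+\epsilon$ for every $i$ and every $\tilde\pi^i$ such that $(\tilde\pi^i,\pi^{-i})$ is feasible. A $0$-NE is called an NE.*

By an SDPG we mean a game (1)–(2) that satisfies the following assumptions.

**Assumption 1.** *The functions $f$, $g$ and $J$ are Borel, $J$ is bounded, and each $\Psi^i$ is continuous.*

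**Assumption 2.** *The control problem has a stationary deterministic solution $u_t=\pi^\star(x_t)$.*

**Definition 2.** *The density $p$ is* $Q$-implementing *if, in every $Q$-player SDPG with noise $p$, each such solution $\pi^\star$ generates a.s. the same states and actions as some NE. It is* approximately $Q$-implementing *if every such game has, for every $\epsilon>0$, an $\epsilon$-NE with $P\ge P^\star-\epsilon$.*

**Definition 3.** *A set $\Omega$ with $0<|\Omega|<\infty$ is a* weak tile *if some locally finite measure $\mu\ge\delta_0$ satisfies $1_\Omega*\mu=1$ a.e. It is a* two-sided weak tile *if $\mu$ can be chosen so that also $1_{-\Omega}*\mu=1$ a.e.*

In words, weighted translates of a weak tile fill its complement exactly. An ordinary translational tile is the case where $\mu$ is a sum of unit masses. We use one published geometric result [14, Th. 1.4]: *a convex body that is a weak tile is a polytope that tiles $\mathbb R^S$ by translations.*

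## 3. IMPLEMENTING NOISE DISTRIBUTIONS

The following theorem holds for every discount factor.

**Theorem 1.** *(a) For $Q=2$, the density $p$ is implementing if and only if it is approximately implementing, if and only if it is uniform.*

*(b) For $Q\ge3$, each of the following statements implies the next:*

1. *$p$ is uniform on a two-sided weak tile;*
2. *$p$ is $Q$-implementing;*
3. *$p$ is approximately $Q$-implementing;*
4. *$p$ is uniform on a weak tile.*

*(c) Every translational tile is a two-sided weak tile. The four statements in (b) are equivalent if, up to a null set, $\Omega$ is centrally symmetric, or convex, or bounded with $S\le2$.*

*Proof.* Exact implementation clearly implies approximate implementation. Steps 1–2 construct equilibria, Steps 3–5 prove necessity, and Step 6 proves (c).

Put $m(x)\triangleq f(x,\pi^\star(x))$ and

$$D^i(\pi)\triangleq\mathbb E\sum_{t\ge0}\beta^t\Psi^i(u_t^{-i}),$$

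so that $v^i=P+D^i$. If a profile reproduces $\pi^\star$, no feasible deviation raises $P$. It therefore suffices to ensure that no deviation of player $i$ raises $D^i$.

**Step 1: two players and uniform noise.** Subtract constants so that $\min\Psi^i=0$. Let $\tau$ be the first $t\ge1$ with $x_t-m(x_{t-1})\notin\Omega$. Each player $j$ plays $\pi^{\star j}(x_t)$ for $t<\tau$. From time $\tau$ on, it plays a fixed minimizer of its opponent's term $\Psi^i(u^j)$. Without deviations, $\tau=\infty$ a.s., so this profile reproduces $\pi^\star$.

Let $Lh(x)\triangleq\int h(y)p(y-m(x))\,dy$. Under any policy of player $i$, the conditional density of $x_t$ given $\mathcal F_{t-1}$ is at most $1/|\Omega|$. Hence, for Borel $h\ge0$,

$$\mathbb E\big[h(x_t)\,1_\Omega(x_t-m(x_{t-1}))\,\big|\,\mathcal F_{t-1}\big]\le Lh(x_{t-1}).$$

Iterating, and taking $h=\Psi^i\circ\pi^{\star j}$, we obtain

$$\mathbb E\,\Psi^i(u^j_t)=\mathbb E\big[h(x_t)1\{\tau>t\}\big]\le L^th(x_0).$$

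The right side is the value without deviations. Thus $D^i$ cannot increase.

**Step 2: any number of players and a two-sided weak tile.** Define a probability kernel by

$$K(y,A)\triangleq\int1_{A\cap\Omega}(y-\lambda)\,\mu(d\lambda)$$

when $(1_\Omega*\mu)(y)=1$, and by $K(y,\cdot)\triangleq\delta_y$ on the remaining null set. Since $\mu\ge\delta_0$, we have $K(y,\cdot)=\delta_y$ for all $y\in\Omega$. For every $a\in\mathbb R^S$, Tonelli's theorem and the substitution $z=y-\lambda$ give

$$\int p(y-a)K(y,A)\,dy=\frac1{|\Omega|}\int_{A\cap\Omega}(1_{-\Omega}*\mu)(a-z)\,dz=\frac{|A\cap\Omega|}{|\Omega|}. \tag{3}$$

Choose a Borel map $T$ such that $T(y,\omega)$ has law $K(y,\cdot)$ for uniform $\omega$, with $T(y,\omega)=y$ for $y\in\Omega$. The *folded profile* keeps a shadow state, which every player can compute:

$$\hat x_0=x_0,\qquad \hat x_{t+1}=m(\hat x_t)+T\big(x_{t+1}-m(\hat x_t),\omega_{t+1}\big),\qquad u^i_t=\pi^{\star i}(\hat x_t). \tag{4}$$

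Without deviations, induction gives $\hat x_t=x_t$ a.s. Under an arbitrary deviation, $x_{t+1}-m(\hat x_t)=a_t+\theta_t$ with $a_t$ measurable with respect to $\mathcal F_t$. By (3), the variable $\hat x_{t+1}-m(\hat x_t)$ still has conditional density $p$ given $\mathcal F_t$. The law of the shadow process is therefore unchanged, and so is $D^i$. This proves that statement 1 implies statement 2.

**Step 3: test games.** Suppose that $p$ is approximately $Q$-implementing, and let $\phi\in C_c^\infty(\mathbb R^S)$ with $0\le\phi\le1$. We show that there is a bounded function $\Phi\ge0$ such that

$$\Phi=\phi\ \text{ a.e. on }\Omega,\qquad \int\Phi(y)\,p(y-a)\,dy\le\int\phi\,p\quad\text{for all }a, \tag{5}$$

with equality for all $a$ when $Q\ge3$.

For each integer $n\ge1$ we build an unconstrained game. The *movers* are player 1 if $Q=2$, and players 1 and 2 if $Q\ge3$. Each mover chooses $u^i$ in the closed ball of radius $n+1$ in $\mathbb R^S$. Player $Q$ chooses $w\in[0,1]$, and any other player has a single action. With sums taken over the movers, let

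$$x_0=-b,\qquad x_{t+1}=x_t+b+\sum_iu_t^i+\theta_t,$$

$$J=-\frac1n\Big[(w-\phi(x))^2+\sum_i\frac{\|u^i\|^2}{(n+1)^2}\Big]\in\Big[-\frac3n,0\Big].$$

Set $\Psi^1=w$, and $\Psi^2=-w$ if $Q\ge3$. All other $\Psi^i$ vanish.

The control solution is $u^i=0$, $w=\phi(x)$, with $P^\star=0$. Its states are $x_t^\star=(t-1)b+\theta_0+\dots+\theta_{t-1}$. Since $\phi$ has compact support, dominated convergence lets us choose $b$ so large that

$$\sum_{t\ge2}\beta^{t-1}\,\mathbb E\,\phi(x_t^\star)\le\frac1n .$$

Keep $n$ fixed, consider $\epsilon$-NE with $P\ge-\epsilon$, and let $\epsilon\to0$. For each $t$, the form of $J$ forces $u^i_t\to0$ for the movers and $w_t-\phi(x_t)\to0$, both in $L^2$. Hence $x_t-x^\star_t\to0$ and $w_t\to\phi(x_t^\star)$ in $L^2$. Put $W\triangleq\sum_{t\ge1}\beta^{t-1}w_t$. We can thus fix a $(1/n)$-NE for which

$$\mathbb E|W-\phi(\theta_0)|\le\frac2n,\qquad \Pr(\|u_0^i\|>1)\le\frac1n\ \text{ for each mover}. \tag{6}$$

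Under this profile, $W$ is an everywhere defined Borel function of the noise, signals and seeds. Let $\Phi_n(y)$ be its expectation when $\theta_0$ is set equal to $y$, for any $y\in\mathbb R^S$. Then $0\le\Phi_n\le1/(1-\beta)$, and (6) gives $\int|\Phi_n-\phi|\,p\le2/n$.

Let $\|a\|\le n$. A mover can add $a$ to its initial action whenever $\|u_0^i\|\le1$, and leave its later maps $\pi_t^i$ unchanged. On that event, all later states and actions are exactly as if $\theta_0$ had been replaced by $\theta_0+a$. So $\mathbb EW$ becomes $\int\Phi_n(y)p(y-a)\,dy$, up to an error of at most $1/(n(1-\beta))$. The action $w_0$ is unaffected, and $P$ changes by at most $3/(n(1-\beta))$. Player 1's equilibrium condition now gives

$$\beta\Big(\int\Phi_n(y)\,p(y-a)\,dy-\int\Phi_n\,p\Big)\le\frac5{n(1-\beta)}. \tag{7}$$

If $Q\ge3$, player 2's condition gives the same bound for the negative of the left side. Any subsequential weak-$*$ limit $\Phi$ of $(\Phi_n)$ in $L^\infty$ has the required properties.

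**Step 4: the noise is uniform.** By (5) and $\Phi\ge0$,

$$\int_\Omega\phi(y)\,p(y-a)\,dy\le\int\phi\,p$$

for every $a$ and every $\phi$ as above. So, for each $a$, we have $p(y-a)\le p(y)$ for a.e. $y\in\Omega$. By Fubini's theorem, $p(z)\le p(y)$ for a.e. $(y,z)\in\Omega\times\Omega$. Exchanging $y$ and $z$ shows that $p$ is a.e. constant on $\Omega$. Together with Step 1, this proves (a).

**Step 5: the support weakly tiles.** Let $Q\ge3$. Choose a point $z$ such that every ball around it meets $\Omega$ in positive measure. Apply Step 3 to functions $\phi_k$ supported in $B(z,1/k)$ with $\phi_k(z)>0$, and call the resulting extensions $\Phi^{(k)}$. The measures

$$\rho_k(dy)\triangleq\Phi^{(k)}(y)\,dy\Big/\int_\Omega\phi_k$$

satisfy $\rho_k(B(z,1/k))\ge1$, and $\rho_k(\Omega+a)=1$ for all $a$. Integrating the last identity against $\psi\in C_c(\mathbb R^S)$ yields

$$\int(\psi*1_\Omega)\,d\rho_k=\int\psi. \tag{8}$$

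Choose a nonnegative $\psi_0\in C_c$ with $\psi_0*1_\Omega\ge1$ on $[-1,1]^S$. Applying (8) to its translates shows that every unit cube has $\rho_k$-mass at most $\int\psi_0$. A subsequence therefore converges vaguely to a locally finite measure $\rho$. Every closed ball around $z$ has $\rho$-mass at least one, so $\rho\ge\delta_z$.

For $\psi\in C_c$, the function $\psi*1_\Omega$ is continuous, and

$$\sum_{j\in\mathbb Z^S}\sup_{j+[0,1]^S}|\psi*1_\Omega|\le\|\psi\|_\infty\sum_{j\in\mathbb Z^S}\big|\Omega\cap(j+[0,1]^S-\operatorname{supp}\psi)\big|<\infty.$$

The tails of the integrals in (8) are thus uniformly small, and (8) holds for $\rho$. This means that $\rho(\Omega+a)=1$ for a.e. $a$. Let $\mu$ be the image of $\rho$ under $y\mapsto z-y$. Then $\mu\ge\delta_0$, and

$$(1_\Omega*\mu)(x)=\rho(\Omega+z-x)=1\quad\text{for a.e. }x.$$

This proves (b).

**Step 6: two-sidedness.** Let $\mu\ge\delta_0$ satisfy $1_\Omega*\mu=1$ a.e. If $\Omega$ is centrally symmetric, then $-\Omega$ is a translate of $\Omega$, so $1_{-\Omega}*\mu=1$ a.e.

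Suppose next that $\mu$ describes an ordinary tiling. We recall the standard argument (see [18]). The reflection $y\mapsto\lambda+\lambda'-y$ shows that $\lambda-\Omega$ and $\lambda'-\Omega$ overlap in the same measure as $\lambda+\Omega$ and $\lambda'+\Omega$. Hence $h\triangleq1-1_{-\Omega}*\mu$ is a.e. nonnegative. Since $1_\Omega*h=|\Omega|-|\Omega|=0$, we get $h=0$ a.e. A convex set of finite positive measure is a convex body up to a null set, so [14, Th. 1.4] reduces the convex case to this one.

Finally, let $S\le2$ and $\Omega\subset B(0,R)$. We use a cutoff argument of Beurling–Pollard type. As in Step 5, $\mu$ is uniformly bounded on unit cubes. So, for $\psi\in C_c$, the function $q\triangleq\psi*\mu-|\Omega|^{-1}\int\psi$ is bounded, and $1_\Omega*q=0$. For a compactly supported Lipschitz function $\chi$, it follows that

$$\big(1_\Omega*(\chi q)\big)(x)=\int_\Omega\big(\chi(x-y)-\chi(x)\big)\,q(x-y)\,dy.$$

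The Fourier transforms of $1_\Omega$ and $1_{-\Omega}$ have equal modulus. Plancherel's theorem and Minkowski's inequality give

$$\|1_{-\Omega}*(\chi q)\|_2=\|1_\Omega*(\chi q)\|_2\le R\,|\Omega|\,\|q\|_\infty\|\nabla\chi\|_2.$$

Take $\chi_n(x)=\min\{1,(2-\log\|x\|/\log n)_+\}$. It equals one on $B(0,n)$, and $\|\nabla\chi_n\|_2\to0$ because $S\le2$. Hence $1_{-\Omega}*q=0$. As $\psi$ is arbitrary, $1_{-\Omega}*\mu=1$ a.e. □

For log-concave noise, the answer can be stated without weak tilings.

**Corollary 1.** *A log-concave density is $2$-implementing if and only if it is uniform on a convex body. For $Q\ge3$, it is $Q$-implementing if and only if it is uniform on a convex polytope that tiles $\mathbb R^S$ by translations.*

*Proof.* The set $\Omega$ is convex. Apply Theorem 1 and [14, Th. 1.4]. □

The equilibria above need little memory: one bit and the previous state in Step 1, and one shadow state in Step 2. For an ordinary tile, $T$ is deterministic and no public signal is needed. The bounds on $D^i$ hold for infeasible deviations too, so the same profiles remain equilibria if the constraints are replaced by an exact common penalty.

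These are equilibria from the initial state, and we do not claim subgame perfection. In fact, *no* density makes $\pi^\star$ itself an NE in every SDPG. Otherwise we could use $\pi^\star$ in Step 3 and obtain $\Phi\ge\phi$ a.e. on $\mathbb R^S$. Then (5) would give $p(\cdot-a)\le p$ a.e. for every $a$, which no probability density satisfies.

## 4. REINFORCEMENT LEARNING WITH TILING NOISE

Many multi-agent learning schemes need a potential for all policy changes, in addition to an equilibrium at the optimum. Lattice noise provides one. Let $p$ be uniform on a Borel fundamental domain $\Omega$ of a full-rank lattice $\Lambda$, and put $z_t\triangleq x_t\bmod\Lambda$. Call a policy *periodic* if its action at time $t$ depends only on $z_1,\dots,z_t$ and $\omega_0,\dots,\omega_t$. This class is defined without reference to the dynamics or rewards.

**Theorem 2.** *With this noise, every SDPG restricted to periodic policies is an exact potential game with potential $P$. The maximum of $P$ over feasible periodic profiles is $P^\star$. Every $\epsilon$-NE of the restricted game is an $\epsilon$-NE of the full game.*

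*Proof.* Under every profile, $z_{t+1}$ is uniform on $\mathbb R^S/\Lambda$ given $\mathcal F_t$. So the joint law of the residues and public signals does not depend on the profile. If $\pi^{-i}$ is periodic, then $v^i-P=D^i$ does not depend on $\pi^i$, which is the first claim.

Now take any profile that does not use private seeds. Almost surely, $x_{t+1}$ is the unique point of $f(x_t,u_t)+\Omega$ with residue $z_{t+1}$. By induction, $x_t$ is a.s. a Borel function of the residues and public signals up to time $t$. Substituting these functions into a policy makes it periodic without changing the trajectory. Applied to $\pi^\star$, this proves the second claim.

Finally, suppose that a feasible deviation from a periodic profile gains more than $\epsilon$. By Fubini's theorem, we can fix the deviator's seed so that the deviation is still feasible and still gains more than $\epsilon$. The same substitution makes it periodic. □

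Let $\Delta\triangleq\sup J-\inf J$. Starting from a feasible periodic profile, suppose that the players take turns making feasible periodic improvements of more than $\epsilon$. By Theorem 2, they reach an $\epsilon$-NE of the full game after at most $\Delta/((1-\beta)\epsilon)$ improvements.

Alternatively, one can follow [4]: include the constraints in $J$ as a bounded penalty and learn a policy for the control problem. Folding the result requires only a one-step predictor, which may be inexact.

**Corollary 2.** *Consider an unconstrained SDPG with noise uniform on a two-sided weak tile. Let $\pi$ be a stationary deterministic policy with $P(\pi)\ge P^\star-\epsilon$, and let the Borel map $\tilde m$ satisfy*

$$\Pr\big(f(x,\pi(x))+\theta_0\notin\tilde m(x)+\Omega\big)\le\eta\quad\text{for all }x.$$

*Then profile (4), with $\pi,\tilde m$ in place of $\pi^\star,m$, is an $\big(\epsilon+\beta\eta\Delta/(1-\beta)^2\big)$-NE, whatever the functions $\Psi^i$.*

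*Proof.* By (3), deviations do not change the law of the shadow process, so they do not change $D^i$. A deviator can therefore gain at most the difference between $P^\star$ and the potential of the folded profile. Run that profile and $\pi$ with the same noise. They agree, with $\hat x_t=x_t$, until the first transition with $x_{t+1}\notin\tilde m(x_t)+\Omega$. The probability of disagreement by time $t$ is at most $t\eta$. Their potentials thus differ by at most $\Delta\sum_t\beta^tt\eta=\beta\eta\Delta/(1-\beta)^2$. □

## 5. APPLICATION EXAMPLE: NETWORK FLOW

In the game of [4, Sec. 5], each flow drains a relay battery through its own uniform random gain. This noise is not additive, so we treat it directly. Consider one relay, $Q\ge2$ users with flows $u^i\in[0,1]$, slack link capacities and $x_0=1$:

$$x_{t+1}=\Big(x_t-\sum_j\nu^j_tu_t^j\Big)_+,\qquad r^i=\alpha\sqrt{u^i}+(1-\alpha)x-M\,1\Big\{\sum_ju^j>x\Big\}. \tag{9}$$

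The gains $\nu^j_t$ are independent and uniform on $[0,1]$. The common reward $J$ is obtained by replacing $\sqrt{u^i}$ with $\sum_j\sqrt{u^j}$. We fix $M>(Q+1)/(1-\beta)$. An optimal controller then never pays the penalty, so it solves the problem with the almost sure battery constraint $\sum_ju^j\le x$.

**Proposition 1.** *Let $0.9\le\beta<1$. For all $\alpha\le1$ sufficiently close to $1$, no NE of game (9) attains $P^\star$.*

*Proof.* The control value function $V_\alpha$ is continuous and concave on $[0,1]$. On the feasible actions, the Bellman objective is strictly concave and symmetric. Its maximizer is therefore unique and has equal components, and any profile attaining $P^\star$ uses it a.s. at every time. Let $s_\alpha$ be each user's optimal flow at $x=1$, and let $v_\alpha(x)$ be each user's value under the optimal policy. Write $N=\sum_j\nu_0^j$.

For $\alpha=1$, scaling gives $V_1(x)=\kappa\sqrt x$, where

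$$\kappa=\max_{0\le c\le1}\frac{\sqrt{Qc}}{1-\beta h(c)},\qquad h(c)\triangleq\mathbb E\sqrt{1-cN/Q},$$

and the maximum is attained at $c=Qs_1$. Concavity gives $h(1)\le\sqrt{1/2}<0.71$ and $h(0.4)\ge(1+\sqrt{0.6})/2>0.88$. For $\beta\ge0.9$, it follows that $c=0.4$ is better than $c=1$. Thus $0<Qs_1<1$, and the first-order condition reads

$$\frac1{2\sqrt{s_1}}=\beta\,\mathbb E\big[\nu_0^1\,V_1'(1-s_1N)\big]. \tag{10}$$

As $\alpha\to1$, we have $V_\alpha\to V_1$ uniformly. Also $|v_\alpha-V_\alpha/Q|\le(1-\alpha)/(1-\beta)$, so $v_\alpha\to V_1/Q$ uniformly. Uniqueness of the maximizer gives $s_\alpha\to s_1$.

Take any profile attaining $P^\star$. Let user 1 increase its initial flow by $d\in(0,1-Qs_\alpha)$ and then resume its policy. With or without this deviation, $x_1$ has a density and is independent of the seeds and signals. Without it, the density is positive on $I=(1-Qs_\alpha,1)$. So user 1's expected continuation value is $v_\alpha(x_1)$ for a.e. $x_1\in I$.

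After the deviation, leaving $I$ a.s. requires $s_\alpha\sum_j(1-\nu_0^j)\le d$, which has probability at most $(d/s_\alpha)^Q$. Rewards lie in $[-M,1]$, so the gain is at least

$$G_\alpha(d)-\frac{M+1}{1-\beta}\Big(\frac d{s_\alpha}\Big)^Q, \tag{11}$$

where

$$G_\alpha(d)\triangleq\alpha\big(\sqrt{s_\alpha+d}-\sqrt{s_\alpha}\big)+\beta\,\mathbb E\big[v_\alpha(1-s_\alpha N-d\nu_0^1)-v_\alpha(1-s_\alpha N)\big].$$

By (10), $G_1'(0)=(1-1/Q)/(2\sqrt{s_1})>0$. Since $Q\ge2$, expression (11) is positive at $\alpha=1$ for some small $d$. For this $d$, it remains positive when $\alpha$ is close to $1$. □

Against the stationary control solution, this deviation satisfies the battery constraint. It is also stationary, because $x=1$ is never revisited. Hence the control solution is not an MNE in the sense of [4, Def. 1], contrary to the conclusion drawn there for this model.

Now suppose instead that the gains are fixed at their mean and that each relay harvests a random amount of energy. On an arbitrary network, let

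$$x^k_{t+1}=[x^k_t]-\tfrac12\sum_{(i,a)\in F_k}u_t^{ia}+\theta^k_t .$$

Here $F_k$ is the set of flows through relay $k$, and $x_t^k$ is its observed energy balance. The battery level $[x^k_t]$ is this balance clipped to $[0,B^k_{\max}]$. The $\theta_t^k$ are independent and uniform on $[0,\ell_k)$. Rewards and penalties depend on the battery levels as before, and link capacities are shared constraints.

The noise is uniform on a box, which tiles. By Theorem 1, the control solution is an exact NE outcome for every topology, every number of users, and all $\alpha$ and $\beta$. Profile (4) takes one modulo operation per relay and time step:

$$\hat x^k_{t+1}=m^k(\hat x_t)+\Big(\big(x^k_{t+1}-m^k(\hat x_t)\big)\bmod\ell_k\Big).$$

## 6. CONCLUSIONS

The shape of the noise determines whether the control problem of an SDPG always yields a closed-loop equilibrium outcome. Two players need exactly uniform noise. With three or more, opposite interests in another player's action force the support to be a weak tile, and every two-sided weak tile suffices. These conditions coincide for symmetric densities, for log-concave densities, and for bounded supports in dimension at most two. We have not determined whether every weak tile is two-sided, and a positive answer would extend the equivalence to all densities. For lattice cells, periodic policies also restore an exact potential under arbitrarily coupled dynamics.
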